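# Strong Separation of Learning Classes without Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning class $\mathbf I$ is *strongly separated* from a larger learning class $\mathbf J$ if every member of $\mathbf I$ extends to a member of $\mathbf J-\mathbf I$. Case, Chen and Jain proved this for the steps of the $\mathbf{Ex}$ and $\mathbf{Bc}$ anomaly hierarchies, by a method that can make a learner less accurate on functions it already learns. We strengthen their result in two ways. First, every separation among the $\mathbf{Ex}$ and $\mathbf{Bc}$ criteria, with any anomaly bounds and team sizes, is strong, and one class for each criterion witnesses all of its separations. Second, no accuracy need be lost: every learner has a single improvement that keeps its successes, with the same error bounds, and realizes all the separations at once. For a team of $m$ learners, such an improvement lies among $m+1$ computable candidates, and $m$ candidates do not suffice. We also determine exactly which classes of languages admit strong separation for learning from text.

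## 1 Introduction

A learning machine reads the values of a recursive function $f$ and conjectures programs for it. It $\mathbf{Bc}^n$-identifies $f$ if almost all of its conjectures make at most $n$ errors. It $\mathbf{Ex}^n$-identifies $f$ if, in addition, the conjectures converge. Case and Smith (1983) showed that each further error allows more classes of functions to be learned.

Case, Chen and Jain (1992) asked whether this gain is available to someone who must go on learning a given class. For learning classes $\mathbf I\subset\mathbf J$, the required property is

$$(\forall\mathcal C\in\mathbf I)(\exists\mathcal C'\supset\mathcal C)[\mathcal C'\in\mathbf J-\mathbf I].\tag{1}$$

Their main results (their Theorems 8 and 13) state that, for $\mathbf X\in\{\mathbf{Ex},\mathbf{Bc}\}$ and each $n$,

$$(\exists\mathcal C\notin\mathbf X^n)(\forall\mathbf M)(\exists\mathbf M')[\mathcal C\subseteq\mathbf X^{n+1}(\mathbf M')\ \wedge\ \mathbf X^n(\mathbf M)-\mathcal C\subseteq\mathbf X^n(\mathbf M')].\tag{2}$$

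Here $\mathbf X^n(\mathbf M)$ is the class of functions that $\mathbf M$ identifies under $\mathbf X^n$.

We first extend (2) to all team criteria, where a team succeeds if one of its members does. Theorem 7 gives each such criterion $\mathbf J$ one class of $\{0,1\}$-valued functions that can be added algorithmically to anything $\mathbf J$-learnable. This class lies in another team criterion $\mathbf I$ only if $\mathbf J\subseteq\mathbf I$.

Our main result concerns the term "$-\,\mathcal C$" in (2), which allows the new machine to be less accurate than the old one. We show that for every $\mathbf M$ there is one $\mathbf M'$ such that, for both choices of $\mathbf X$ and all $n$ simultaneously,

$$\mathbf X^n(\mathbf M)\subseteq\mathbf X^n(\mathbf M')\quad\text{and}\quad\mathbf X^{n+1}(\mathbf M')\notin\mathbf X^n.\tag{3}$$

The reason is that every finite team fails on an entire copy of the space of $\{0,1\}$-valued functions, embedded so that error counts are preserved (Theorem 9). Any separating class of such functions can be placed in that copy. This also yields a general principle for turning separations into strong separations (Corollary 11).

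One cannot obtain (3) by deleting "$-\,\mathcal C$" from (2), because the resulting statement is false (Theorem 12). Nor can $\mathbf M'$ be computed from $\mathbf M$, although one bit of advice suffices (Corollary 10 and Theorem 13). Finally, Theorem 14 answers the question of Case, Chen and Jain whether an amended form of strong separation holds for languages.

The ordinary inclusions and separations for teams are due to Smith (1982) and Daley (1983). Zilles (2002) obtained strong separations in uniform learning. The closest later work is that of Jain, Kötzing and Stephan (2016), who study classes that can be added to every learnable class. They also show that two algorithms, but not one, suffice to extend every $\mathbf{Ex}$-learner to further functions. Our advice bounds parallel theirs, but our extensions must preserve every error bound and witness every separation.

## 2 Preliminaries

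### 2.1 Notation

$N$ is the set of natural numbers. $\mathcal R$ is the class of total recursive functions, and $\mathcal R_{0,1}$ consists of its *Boolean*, that is, $\{0,1\}$-valued, members. We identify a function $f$ with its sequence of values and write $f[n]$ for the first $n$ values. Intervals are intervals of integers, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection.

Fix an acceptable programming system $\varphi$ with a Blum complexity measure $\Phi$. An *error* of program $p$ for $f$ is an $x$ at which $\varphi_p(x)$ is undefined or differs from $f(x)$. The error is *convergent* if $\varphi_p(x)$ is defined, and it is *visible at time $t$* if also $x<t$ and $\Phi_p(x)\le t$. We write $=^a$ for equality with at most $a$ exceptions, where $a=*$ means finitely many. To *patch* a program is to override it by a finite table. The patched program depends only on the original program and the table.

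A *machine* is a total computable map from finite sequences to programs. Any program $z$ for a partial such map has a *slowed* machine. On input $\sigma$, this machine returns the output of $z$ on the longest prefix of $\sigma$ on which $z$ halts within $|\sigma|$ steps, or $0$ if there is no such prefix.

### 2.2 Function Inference Paradigms

**Definition 1** (Gold (1967); Barzdin (1974); Case and Smith (1983)) Let $f\in\mathcal R$.

(a) $f\in\mathbf{Ex}^a(\mathbf M)$ iff $\mathbf M(f[n])$ converges to a program $p$ with $\varphi_p=^af$.

(b) $f\in\mathbf{Bc}^a(\mathbf M)$ iff $\varphi_{\mathbf M(f[n])}=^af$ for almost all $n$.

The *basic criteria* are $\mathbf{Ex}^a$ for $a\in N\cup\{*\}$ and $\mathbf{Bc}^a$ for $a\in N$. A superscript $0$ may be omitted. We leave out $\mathbf{Bc}^*$, under which all of $\mathcal R$ is learnable, so that strong separation is immediate.

If a program is total, its slowed machine identifies everything that the program does, under every basic criterion. Diagonalizations therefore need only consider slowed machines, which can be listed effectively.

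**Definition 2** (Smith (1982)) For a basic criterion $\mathbf K$ and $m\ge1$, the *team criterion* $[m]\mathbf K$ consists of the classes contained in $\mathbf K(\mathbf M_1)\cup\dots\cup\mathbf K(\mathbf M_m)$ for some machines $\mathbf M_1,\dots,\mathbf M_m$. We write $\mathbf K$ for $[1]\mathbf K$.

Let $\mathbf M^\circ$ be the machine that, on $f[t]$, patches the errors of $\mathbf M(f[t])$ visible at time $t$. If $\mathbf M$ converges on $f$ to $p$ with $\varphi_p=^*f$, then $\mathbf M^\circ$ converges to a program for the restriction of $f$ to the domain of $\varphi_p$.

From now on $\mathbf X$ ranges over $\{\mathbf{Ex},\mathbf{Bc}\}$. Suppose $a\in N$ and $f\in\mathbf X^a(\mathbf M)$. For $\mathbf{Ex}$, the *defect* of $\mathbf M$ on $f$ is the number of errors of its final program. For $\mathbf{Bc}$, it is the limit superior of the numbers of convergent errors of its conjectures. In both cases it is at most $a$.

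The next lemma expresses the error correction behind the results of Smith and Daley. We include a proof because we need this form in Section 5.

**Lemma 3** *From $\mathbf X$, $\mathbf M$ and $a,w\in N$ one can compute a machine $\mathbf M^{(w)}$ with the following property. If $f\in\mathbf X^a(\mathbf M)$ and the defect of $\mathbf M$ on $f$ is $c\ge w$, then $f\in\mathbf X^{c-w}(\mathbf M^{(w)})$.*

PROOF. For $\mathbf{Ex}$, on $f[t]$, patch $p=\mathbf M(f[t])$ at the $w$ least $x<t$ for which $\Phi_p(x)>t$ or $\varphi_p(x)\ne f(x)$. If there are fewer, patch them all. In the limit these are the $w$ least errors of the final program.

For $\mathbf{Bc}$, let $p_i=\mathbf M(f[i])$. Let $c_i$ be the number of convergent errors of $p_i$, and $v_i(n)$ the number visible at time $n$. On $f[n]$, output a program for the following $\theta$. Below $n$, it equals $f$. For $x\ge n$, after computing $\theta$ below $x$, search for $i\le n$ such that

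- $w\le v_i(n)\le a$,
- $\varphi_{p_i}$ is defined on $[n,x]$, and
- $\varphi_{p_i}$ differs from $\theta$ on at most $v_i(n)-w$ points of $[n,x)$.

Set $\theta(x)=\varphi_{p_i}(x)$ for the first $i$ found.

Only finitely many $i$ have $c_i>c$. For large $n$, each of them either has $v_i(n)>a$ or has no convergent error at or above $n$. Fix $j$ with $c_j=c$ and $\varphi_{p_j}=^af$. For large $n$, we have $j\le n$ and $v_j(n)=c$, and $\varphi_{p_j}$ agrees with $f$ from $n$ on.

For such $n$, we show by induction on $x\ge n$ that $\theta$ is defined below $x$ and has at most $c-w$ errors there. Assuming this, $j$ qualifies in the search for $\theta(x)$, so some $i$ is found. If $c_i>c$, then $\theta(x)=f(x)$. Otherwise the errors of $\theta$ through $x$ number at most
$$(v_i(n)-w)+(c_i-v_i(n))\le c-w.\qquad ∎$$

**Theorem 4** (Case and Smith (1983); Smith (1982); Daley (1983)) *For $a,b\in N$ and $m\ge1$:*

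(a) $[m]\mathbf{Ex}^a\subseteq[m]\mathbf{Ex}^*\subseteq[m]\mathbf{Bc}$;

(b) $[m]\mathbf X^a\subseteq[m(q+1)]\mathbf X^b$, *where* $q=\lfloor a/(b+1)\rfloor$.

PROOF. For (a), patch each conjecture with all the data. For (b), replace each member $\mathbf M$ by the machines $\mathbf M^{(j(b+1))}$ for $0\le j\le q$. ∎

**Definition 5** A *cube* is a recursive map $Q:N\to\{0,1,\square\}$ taking the value $\square$ at infinitely many positions $x_0<x_1<\cdots$. For a partial function $\eta$, let $Q(\eta)$ have value $\eta(y)$ at $x_y$ and value $Q(x)$ at every other position $x$. For a class $\mathcal S$, let $Q(\mathcal S)=\{Q(g)\mid g\in\mathcal S\}$.

A learning class $\mathbf I$ is *stable* if it is closed under subclasses and, for every cube $Q$ and every $\mathcal S\subseteq\mathcal R_{0,1}$, $Q(\mathcal S)\in\mathbf I$ implies $\mathcal S\in\mathbf I$.

From $p$ and an index for $Q$ one computes a program $\mathrm{lift}_Q(p)$ for $Q(\varphi_p)$. It has exactly as many errors for $Q(g)$ as $p$ has for $g$. Prefixing a fixed Boolean string is an example of a map $g\mapsto Q(g)$.

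**Lemma 6** *Every team criterion is stable.*

PROOF. Transform each member $\mathbf M$ as follows. On $g[n]$, compute $p=\mathbf M(Q(g)[x_n])$ and output a canonical program for $y\mapsto\varphi_p(x_y)$. This preserves convergence and does not increase the number of errors. ∎

The same transformation preserves totality of conjectures and bounds on mind changes, and it applies to oracle machines. The learning classes defined with these variations are therefore stable too.

## 3 Strong Separation by Fixed Classes

**Theorem 7** *For each team criterion $\mathbf J=[m]\mathbf K$ there is a class $\mathcal C_{\mathbf J}\subseteq\mathcal R_{0,1}$ with the following properties.*

(a) *For every team criterion $\mathbf I$, $\mathcal C_{\mathbf J}\in\mathbf I$ iff $\mathbf J\subseteq\mathbf I$.*

(b) *From $\mathbf K$ and $\mathbf M_1,\dots,\mathbf M_m$ one can compute $\mathbf M'_1,\dots,\mathbf M'_m$ such that $\mathcal C_{\mathbf J}\subseteq\bigcup_i\mathbf K(\mathbf M'_i)$ and, for each $i$ and each $f\notin\mathcal C_{\mathbf J}$, $\mathbf M'_i(f[n])=\mathbf M_i(f[n])$ for almost all $n$.*

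**Corollary 8** *If $\mathbf I,\mathbf J$ are team criteria with $\mathbf J\not\subseteq\mathbf I$, then $\mathcal C\cup\mathcal C_{\mathbf J}\in\mathbf J-\mathbf I$ for every $\mathcal C\in\mathbf J$.*

Taking $\mathbf J=\mathbf X^{n+1}$ recovers (2). For a designer, the corollary says that any gain from more errors, more learners, or a trade between the two is available on top of what is already learned.

PROOF OF THEOREM 7. Call a class *closed* if there is a decidable set $T$ of finite sequences, closed under prefixes, such that the class consists of the total functions all of whose prefixes lie in $T$.

We construct a closed $\mathcal C_{\mathbf J}$, its set $T$, and a team $\mathbf H_1,\dots,\mathbf H_m$ that $\mathbf K$-identifies it, uniformly in $m$ and $\mathbf K$. Part (b) then follows by the switching device of Case, Chen and Jain: let $\mathbf M'_i(\sigma)=\mathbf H_i(\sigma)$ if $\sigma\in T$, and $\mathbf M'_i(\sigma)=\mathbf M_i(\sigma)$ otherwise. The "if" direction of (a) is also immediate.

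A *task* consists of a type $\mathbf X$, a number $b\in N$, and a list of $k\ge1$ slowed machines. Number the tasks effectively. For task $e$ we will construct a class $\mathcal P_e\subseteq\mathcal R_{0,1}$ of functions beginning with $0^e1$ that satisfies three conditions.

(A) $\mathcal P_e$ is closed, uniformly in $e$.

(B) Some member of $\mathcal P_e$ is not $\mathbf X^b$-identified by any machine on the list.

(C) From $e,m,q$ with $k<m(q+1)$ one can compute $m$ machines, one of which $\mathbf{Bc}^{q(b+1)}$-identifies $\mathcal P_e$. If the type is $\mathbf{Ex}$, or if $q=0$, the same holds for $\mathbf{Ex}^{q(b+1)}$.

Assume these conditions for now. For a decidable set $E$ of tasks, the class
$$\mathcal C(E)=\{0^\infty\}\cup\bigcup_{e\in E}\mathcal P_e$$
is closed. A team for it conjectures $0^\infty$ until it can read $e$, and then uses (C). For $a\in N$ put $q_b=\lfloor a/(b+1)\rfloor$.

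*Case 1: $\mathbf J=[m]\mathbf{Ex}^a$ with $a\in N$.* Let $E$ consist of the $\mathbf{Ex}$ tasks with $k<m(q_b+1)$ and the $\mathbf{Bc}$ tasks with $k<m$. Put $\mathcal C_{\mathbf J}=\mathcal C(E)$. Using $q=q_b$ and $q=0$, respectively, in (C) gives the required team.

If $\mathcal C_{\mathbf J}\in[k]\mathbf{Ex}^b$ with $b\in N$, then (B) gives $k\ge m(q_b+1)$. If it lies in $[k]\mathbf{Bc}^b$ or in $[k]\mathbf{Ex}^*\subseteq[k]\mathbf{Bc}$, then (B) gives $k\ge m$. In each case Theorem 4 supplies the inclusion in (a).

*Case 2: $\mathbf J=[m]\mathbf{Ex}^*$.* Proceed as in Case 1, but include all $\mathbf{Ex}$ tasks, using $q=k$ for them. Now $\mathcal C_{\mathbf J}$ lies in no $[k]\mathbf{Ex}^b$ with $b\in N$. The rest is unchanged.

*Case 3: $\mathbf J=[m]\mathbf{Bc}^a$.* Let $E$ consist of the $\mathbf{Bc}$ tasks with $k<m(q_b+1)$. Then $\mathcal C(E)\in\mathbf J$. Moreover, $\mathcal C(E)\in[k]\mathbf{Bc}^b$ implies $k\ge m(q_b+1)$, and hence $\mathbf J\subseteq[k]\mathbf{Bc}^b$.

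We must also exclude every $[k]\mathbf{Ex}^*$. Let $\mathcal D$ be the class from Case 2 for $m=1$. It lies in $\mathbf{Bc}$ but in no $[k]\mathbf{Ex}$. Put $\hat g(\langle x,y\rangle)=g(x)$ and $\hat{\mathcal D}=\{\hat g\mid g\in\mathcal D\}$. This class is closed and lies in $\mathbf{Bc}$.

If $\hat g\in\mathbf{Ex}^*(\mathbf M)$, then $\mathbf M^\circ$ converges to a program for a cofinite restriction of $\hat g$. One computes $g(x)$ from that program by searching for a $y$ such that it halts on $\langle x,y\rangle$. Thus $\hat{\mathcal D}\in[k]\mathbf{Ex}^*$ would imply $\mathcal D\in[k]\mathbf{Ex}$. By Lemma 6, the closed class
$$\mathcal C_{\mathbf J}=\{0g\mid g\in\mathcal C(E)\}\cup\{1g\mid g\in\hat{\mathcal D}\}$$
is as required.

It remains to construct $\mathcal P_e$. The individual moves, which force a mind change or contradict a prediction, are those of Case and Smith (1983). We arrange them by priority so that only boundedly many earlier values are ever revised.

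There are *levels* $1,\dots,k$, each holding a different entry of the list. Level $j$ has a marker $u_j$, initially $e+1$, and its *block* is $[u_j,u_j+b]$. Put $g_{e+1}=0^e10^\infty$ and begin with stage $e+2$.

> **Begin stage $t$**
>
> 1. Test whether each level is *ready*. Suppose it holds $\mathbf H$ and has marker $u$.
>
>    For type $\mathbf{Bc}$, it is ready if there are $n\ge u$ and a set $Y\subseteq[n,t)$ of size $b+1$ such that $p=\mathbf H(g_{t-1}[n])$ satisfies $\Phi_p(x)\le t$ for all $x\in Y$.
>
>    For type $\mathbf{Ex}$, put $p=\mathbf H(g_{t-1}[u])$. It is ready with $Y=\emptyset$ if $\mathbf H(g_{t-1}[n])\ne p$ for some $n\in(u,t]$. Failing that, it is ready with $Y=\{x\}$ if $\Phi_p(x)\le t$ for some $x<t$ in its block.
>
> 2. If no level is ready, put $\lambda(t)=k+1$ and $g_t=g_{t-1}$, and end the stage. Otherwise let $\lambda(t)$ be the least ready level, and take its first witnesses $p,Y$.
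> 3. Obtain $g_t$ from $g_{t-1}$ by setting each $x\in Y$ to the least bit different from $\varphi_p(x)$.
> 4. Give level $\lambda(t)$ the cyclically next entry among those not held by smaller levels. Distribute the remaining entries to the larger levels in list order. Set $u_j=t$ for all levels $j\ge\lambda(t)$.
>
> **End stage $t$**

A level changes no position below its marker, and markers never decrease. Hence, for stages $s$ and $t$,

$$\text{if stage }t\text{ changes position }x\text{ and }x<s<t,\text{ then }\lambda(t)<\lambda(s).\tag{4}$$

The stages after $s$ that change a position below $s$ therefore have strictly decreasing levels. It follows that $g_t$ converges pointwise to a function $f$, and that $g_s[s]$ differs from $f[s]$ in at most $k(b+1)$ places.

Let $\ell=\liminf_t\lambda(t)$, and choose a stage $t_0$ with $\lambda(t)\ge\ell$ for all $t>t_0$. By (4),

$$s>t_0\ \wedge\ \lambda(s)=\ell\quad\Longrightarrow\quad g_s[s]=f[s].\tag{5}$$

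There are infinitely many such $s$, so $f$ is recursive.

Let $\mathcal P_e$ consist of the Boolean functions $g$ beginning with $0^e1$ such that, at every stage $s$, the strings $g[s]$ and $g_s[s]$ differ in at most $k(b+1)$ places. Then (A) holds and $f\in\mathcal P_e$. Passing to the limit shows that every member of $\mathcal P_e$ is a finite variant of $f$, and so is recursive.

*Verification of (B).* We show that every listed machine fails on $f$. After $t_0$, a level $j<\ell$ keeps its machine $\mathbf H$ and marker $u$, and is never ready. Any witness to readiness along $f$ would eventually be found, since $g_t$ converges to $f$. For type $\mathbf{Bc}$, it follows that every $\mathbf H(f[n])$ with $n\ge u$ has finite domain. For type $\mathbf{Ex}$, $\mathbf H$ converges on $f$ to a program undefined on all $b+1$ points of the block.

Every other entry $\mathbf H$ is held by level $\ell$ at the start of infinitely many stages as in (5), with markers tending to infinity. For type $\mathbf{Bc}$, each such stage gives an $n\ge u$ for which $\mathbf H(f[n])$ has $b+1$ errors. For type $\mathbf{Ex}$, each gives either a mind change on $f$ after $u$, or an error of $\mathbf H(f[u])$ at or above $u$. In that case $\mathbf H$ either diverges or has a final program with infinitely many errors.

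*Verification of (C).* Since $1\le\ell\le k+1\le m(q+1)$, one of the numbers $c=q+1,2(q+1),\dots,m(q+1)$ satisfies $c-q\le\ell\le c$. We use one machine for each $c$ and consider the correct one.

For $\mathbf{Bc}$-identification, define $\theta_n(x)=g_s(x)$, where $s>\max(x,n)$ is the least stage such that $\lambda(s)\le c$ and $\lambda(s)\le\lambda(r)$ for all stages $r\in(n,s]$. Let $n\ge t_0$. Then $\theta_n$ is total.

If $\theta_n(x)\ne f(x)$, some stage $t>s$ changes $x$. By (4) and the choice of $s$, $\lambda(t)$ is smaller than $c$ and smaller than every $\lambda(r)$ with $n<r<t$. Stages with this property have distinct values of $\lambda$ in $[\ell,c)$, so there are at most $q$ of them. Each changes at most $b+1$ positions. Thus $\theta_n=^{q(b+1)}f$. On input $g[n]$, output a program for $\theta_n$ patched with $g[n]$. This succeeds on every finite variant $g$ of $f$.

For $\mathbf{Ex}$-identification, let $t_1$ be the last stage with $\lambda(t_1)<c-q$, or $e+1$ if there is none. It can be computed in the limit. Define $\psi(x)=g_s(x)$, where $s>\max(x,t_1)$ is the least stage such that $\lambda(s)\le c$ and, at the end of stage $s$, $x$ lies in no block of a level in $[c-q,c)$.

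A later stage $t$ changing $x$ would have $\lambda(t)\in[c-q,c)$, by (4). This is impossible if $q=0$. It is also impossible for type $\mathbf{Ex}$: a level changes only points of its block, its block at the end of stage $s$ omits $x$, and its later blocks lie above $x$. Hence $\psi\subseteq f$.

At a late stage $s$ with $\lambda(s)=\ell$, the blocks of all levels $j\ge\ell$ begin at $s$. So $\psi$ is defined outside the final blocks of the at most $q$ levels in $[c-q,\ell)$. Let $\mathbf H$ converge to a program for $\psi$ by approximating $t_1$. Then $\mathbf H^\circ$ identifies every finite variant of $f$ under $\mathbf{Ex}^{q(b+1)}$. ∎

## 4 Strong Separation without Loss

**Theorem 9** *For all machines $\mathbf M_1,\dots,\mathbf M_m$ there are a cube $Q$ and a number $d\in\{0,\dots,m\}$ with the following properties.*

(a) *No $\mathbf M_i$ identifies any member of $Q(\mathcal R_{0,1})$ under any basic criterion.*

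(b) *From $d$, the $\mathbf M_i$, and any machines $\mathbf H_1,\dots,\mathbf H_m$, one can uniformly compute $\mathbf M'_1,\dots,\mathbf M'_m$ such that, for every $i$ and every basic criterion $\mathbf K$,*
$$\mathbf K(\mathbf M'_i)\supseteq\mathbf K(\mathbf M_i)\cup Q\bigl(\mathbf K(\mathbf H_i)\cap\mathcal R_{0,1}\bigr).$$

**Corollary 10** *For each $m$ there are $m+1$ algorithms such that, given any $\mathbf M_1,\dots,\mathbf M_m$, at least one of them produces $\mathbf M'_1,\dots,\mathbf M'_m$ satisfying the following for all basic criteria $\mathbf K$ simultaneously.*

(a) $\mathbf K(\mathbf M_i)\subseteq\mathbf K(\mathbf M'_i)$ *for every $i$.*

(b) $\bigcup_i\mathbf K(\mathbf M'_i)\notin\mathbf I$ *for every team criterion $\mathbf I$ with $[m]\mathbf K\not\subseteq\mathbf I$.*

**Corollary 11** *Let $\mathbf J$ be a team criterion and $\mathbf I$ any stable learning class. If $\mathbf J-\mathbf I$ contains a class of Boolean functions, then every member of $\mathbf J$ has a superclass in $\mathbf J-\mathbf I$.*

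The case $m=1$ of Corollary 10 gives (3). A designer who tolerates more errors can thus confine the extra errors to functions on which the old learner failed under every basic criterion.

The proof uses the classical argument that a comeager subset of Cantor space contains all branches of a Silver tree. For category methods in inductive inference, see Fortnow et al. (1995). The number $d$ makes the argument effective, in the spirit of the case distinction of Jain, Kötzing and Stephan (2016).

PROOF OF THEOREM 9. For a Boolean string $\sigma$ and $s\in N$, call $\mathbf M_i$ *silent at* $(\sigma,s)$ if, for every Boolean $\tau\supseteq\sigma$, the program $\mathbf M_i(\tau)$ halts on fewer than $s$ arguments at or above $|\tau|$. Call a triple $(\sigma,s,D)$, with $D\subseteq\{1,\dots,m\}$, *good* if every $\mathbf M_i$ with $i\in D$ is silent at $(\sigma,s)$. The triples that are not good form a recursively enumerable set.

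Let $d$ be the largest size of $D$ in a good triple. Let $(\sigma,s,D)$ be the least good triple with $|D|=d$, in a fixed effective numbering.

Silence at $(\sigma,s)$ implies silence at $(\rho,r)$ for every Boolean $\rho\supseteq\sigma$ and $r\ge s$. By maximality of $d$, no $\mathbf M_i$ with $i\notin D$ is silent at any such $(\rho,r)$. Given such $i,\rho,r$, a search therefore finds a Boolean $\tau\supseteq\rho$ and $r$ arguments at or above $|\tau|$ on which $\mathbf M_i(\tau)$ halts. Extend $\tau$ to a Boolean string contradicting all $r$ values. Write this string as $\rho\,w(i,\rho,r)$.

We build $Q$ by extending a finite pattern $\pi$. Start with $\pi=\sigma$ at stage $s$.

> **Begin stage $r$**
>
> 1. Append $\square$ to $\pi$.
> 2. Consider in turn each pair consisting of an $i\notin D$ and an assignment of bits to the occurrences of $\square$ in $\pi$. Let $\rho$ be the current $\pi$ filled according to that assignment, and append $w(i,\rho,r)$ to $\pi$.
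>
> **End stage $r$**

Step 2 adds no $\square$, so each stage is finite. The limit $Q$ is a cube.

Let $g$ be Boolean. If $i\in D$, almost all conjectures of $\mathbf M_i$ on $Q(g)$ have finite domain. If $i\notin D$, stage $r$ treats the assignment given by $g$. It provides a prefix $\tau$ of $Q(g)$, of length greater than $r-s$, such that $\mathbf M_i(\tau)$ has at least $r$ errors for $Q(g)$. In neither case are the error counts eventually bounded by a natural number. Every basic criterion requires such a bound, so (a) follows.

For (b), define $\mathbf M'_i(f[n])$ as follows. Take the least triple with $|D|=d$ that has not appeared in the first $n$ steps of the enumeration of triples that are not good. Run the construction from this triple for $n$ computation steps. Let $\pi$ be the pattern obtained, truncated to length at most $n$.

If $f[|\pi|]$ is the result of filling $\pi$ with a Boolean string $\gamma$, output the lift of $\mathbf H_i(\gamma)$, formed using the index of this construction. Otherwise output $\mathbf M_i(f[n])$. This defines a total machine even if the supplied value of $d$ is wrong.

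With the correct $d$, the chosen triple stabilizes, and the patterns then increase to $Q$.

*Case 1: $f$ is not of the form $Q(g)$ with $g$ Boolean.* Almost all the patterns fail to match $f$. Hence $\mathbf M'_i$ eventually agrees with $\mathbf M_i$ on $f$. By (a), this case covers every $f\in\mathbf K(\mathbf M_i)$.

*Case 2: $f=Q(g)$ with $g$ Boolean.* For large $n$, the output is $\mathrm{lift}_Q(\mathbf H_i(g[r_n]))$, with a fixed index for $Q$ and with $r_n\to\infty$. Convergence and error bounds are preserved. So $g\in\mathbf K(\mathbf H_i)$ implies $f\in\mathbf K(\mathbf M'_i)$. ∎

PROOF OF COROLLARY 10. List the basic criteria effectively as $\mathbf K_0,\mathbf K_1,\dots$. On input $0^z1g$, let $\mathbf H_i$ simulate on $g$ the $i$th member of the team for $\mathcal C_{[m]\mathbf K_z}$, and lift its conjectures by the prefix $0^z1$. This is possible by the uniformity in Theorem 7.

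Apply Theorem 9(b), with one algorithm for each value of $d$. For the correct $d$, part (a) is immediate. If $\bigcup_i\mathbf K_z(\mathbf M'_i)\in\mathbf I$, two applications of stability give $\mathcal C_{[m]\mathbf K_z}\in\mathbf I$. Theorem 7(a) then gives $[m]\mathbf K_z\subseteq\mathbf I$. ∎

PROOF OF COROLLARY 11. Let $\mathcal C\in\mathbf J$, and let $\mathcal S\in\mathbf J-\mathbf I$ be a class of Boolean functions. Theorem 9, applied to teams for $\mathcal C$ and $\mathcal S$, gives $\mathcal C\cup Q(\mathcal S)\in\mathbf J$. By stability this class is not in $\mathbf I$. ∎

## 5 Further Results on Strong Separation

We first show that the loss allowed in (2) is unavoidable when the witness class is fixed in advance.

**Theorem 12** *If $(\forall\mathbf M)(\exists\mathbf M')[\mathcal C\subseteq\mathbf X^{n+1}(\mathbf M')\wedge\mathbf X^n(\mathbf M)\subseteq\mathbf X^n(\mathbf M')]$, then $\mathcal C\in\mathbf X^n$.*

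PROOF. We have $\mathcal C\in\mathbf X^{n+1}\subseteq[2]\mathbf X^n$. Apply the hypothesis to both members of such a team. This gives machines $\mathbf H_1,\mathbf H_2$ that both $\mathbf X^{n+1}$-identify $\mathcal C$, with each $f\in\mathcal C$ being $\mathbf X^n$-identified by at least one of them.

*Case 1: $\mathbf X=\mathbf{Ex}$.* Output a canonical program that runs the conjectures of $\mathbf H_1^\circ$ and $\mathbf H_2^\circ$ in parallel and returns the first value found. On $f\in\mathcal C$, both machines converge to programs for restrictions of $f$. One restriction omits at most $n$ points. Hence $\mathcal C\in\mathbf{Ex}^n$.

*Case 2: $\mathbf X=\mathbf{Bc}$.* On $f[t]$, count for each $i$ the numbers $r\le t$ for which $\mathbf H_i(f[r])$ has at least $n+1$ errors visible at time $t$. Let $\mathbf H$ follow the machine with the smaller count, preferring $\mathbf H_1$ in a tie.

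For $f\in\mathcal C$, both counts are nondecreasing and one is bounded. The choice therefore stabilizes on a machine with bounded count. So $\mathbf H$ identifies $f$ under $\mathbf{Bc}^{n+1}$ with defect at most $n$. By Lemma 3, $\mathcal C\subseteq\mathbf{Bc}^n(\mathbf H^{(0)})$. ∎

The proof of Theorem 7 shows that $[m]\mathbf X^{n+1}\not\subseteq[2m-1]\mathbf X^n$. By the next theorem, the number $m+1$ in Corollary 10 is optimal even for this one separation.

**Theorem 13** *Fix $\mathbf X$, $n$ and $m$. For any $m$ algorithms there is a team $\mathbf M_1,\dots,\mathbf M_m$ on which none of them produces machines $\mathbf M'_1,\dots,\mathbf M'_m$ with*
$$(\forall i)[\mathbf X^n(\mathbf M_i)\subseteq\mathbf X^n(\mathbf M'_i)]\quad\text{and}\quad\bigcup_i\mathbf X^{n+1}(\mathbf M'_i)\notin[2m-1]\mathbf X^n.$$

PROOF. We use Lemma 3 with $a=n+1$. By the $m$-fold recursion theorem there are programs $z_1,\dots,z_m$, with slowed machines $\mathbf M_1,\dots,\mathbf M_m$, that behave as follows. Program $z_r$ runs the $r$th algorithm on $\mathbf M_1,\dots,\mathbf M_m$, takes the $r$th member $\mathbf H$ of the output, and then acts as $\mathbf H^{(n+1)}$. The $\mathbf M_i$ are total whatever the algorithms do.

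Suppose the $r$th algorithm produces machines $\mathbf M'_i$ satisfying the first condition. Let $f\in\mathbf X^{n+1}(\mathbf M'_r)$. If the defect of $\mathbf M'_r$ on $f$ were $n+1$, Lemma 3 would give
$$f\in\mathbf X^0(\mathbf M_r)\subseteq\mathbf X^n(\mathbf M'_r),$$
contradicting that value of the defect. So all these defects are at most $n$, and Lemma 3 gives $\mathbf X^{n+1}(\mathbf M'_r)\in\mathbf X^n$.

Each of the other $m-1$ classes $\mathbf X^{n+1}(\mathbf M'_i)$ lies in $[2]\mathbf X^n$. The union therefore lies in $[2m-1]\mathbf X^n$, and the second condition fails. ∎

We now consider languages, that is, recursively enumerable subsets of $N$. A *text* for $L$ is an infinite sequence listing exactly the elements of $L$, possibly with pauses. Let $W_p$ be the domain of $\varphi_p$. For $a\in N\cup\{*\}$, a machine $\mathbf{TxtBc}^a$-identifies $L$ if, on every text for $L$, almost all its conjectures $p$ satisfy $W_p=^aL$. For $\mathbf{TxtEx}^a$, the conjectures must also converge (Gold (1967); Case and Lynes (1982)).

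The analogue of (1) fails because no infinite language can be added to the class of all finite languages. The next theorem shows that this is essentially the only obstacle. For sets $D\subseteq A$, write $[D,A]=\{L\mid D\subseteq L\subseteq A\}$.

**Theorem 14** *Let $\mathbf I,\mathbf J$ be among the classes $\mathbf{TxtEx}^a$ and $\mathbf{TxtBc}^a$, with $\mathbf J\not\subseteq\mathbf I$. For $\mathcal L\in\mathbf J$, the following are equivalent.*

(a) *$\mathcal L$ has a superclass in $\mathbf J-\mathbf I$.*

(b) *There are a finite set $D$ and an infinite language $A\supseteq D$ such that $\mathcal L$ has no finite member in $[D,A]$.*

*Both conditions hold whenever $\mathcal L$ contains an infinite language.*

Thus the advice to relax the success criterion applies to every language learner that identifies at least one infinite language.

PROOF OF THEOREM 14. We use the locking sequence argument of Blum and Blum (1975); see also Osherson, Stob and Weinstein (1986). Suppose a machine $\mathbf J$-identifies a class containing an infinite language $A$. There is a finite sequence $\sigma$ of data from $A$ such that every extension by data from $A$ yields a conjecture for a finite variant of $A$. Otherwise we could build a text for $A$ with infinitely many conjectures that are not of this kind.

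Let $D$ be the set of numbers in $\sigma$. Every language in $[D,A]$ has a text beginning with $\sigma$. Hence

$$\text{every member of the class in }[D,A]\text{ is a finite variant of }A.\tag{6}$$

In particular, (b) holds for every subclass of a $\mathbf J$-learnable class containing an infinite language. Every class of finite languages lies in $\mathbf{TxtEx}^0\subseteq\mathbf I$. So (a) implies (b), and the last assertion will follow from the equivalence.

Now assume (b). We can choose a finite $D$ and an infinite language $A\supseteq D$ for which (6) holds of $\mathcal L$. If $\mathcal L$ has an infinite member, use the argument above. Otherwise use the pair in (b), for which (6) is vacuous.

Choose an infinite recursive $B\subseteq A-D$ with $A-B$ infinite, and let $\beta$ enumerate $B$ in increasing order. By (6), $\mathcal L$ has no member in $[D,D\cup B]$. Take $\mathcal S\in\mathbf J-\mathbf I$ and put
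$$\mathcal S'=\{D\cup\beta(L)\mid L\in\mathcal S\}.$$
Texts translate effectively between $L$ and $D\cup\beta(L)$. Conjectures translate by $W\mapsto D\cup\beta(W)$ and $W\mapsto\beta^{-1}(W)$, preserving convergence and not increasing the number of errors. Thus $\mathcal S'\in\mathbf J-\mathbf I$.

To learn $\mathcal L\cup\mathcal S'$, follow the learner for $\mathcal S'$ when the set of data seen lies in $[D,D\cup B]$, and the learner for $\mathcal L$ otherwise. On each text for a member of the union, this choice stabilizes on the appropriate learner. Hence $\mathcal L\cup\mathcal S'\in\mathbf J-\mathbf I$. ∎
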